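# A MULTIPLIERS METHOD THAT STORES NO MULTIPLIERS AND CONVERGES LINEARLY UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods keep the penalty parameter fixed either by storing one multiplier per constraint or by recovering multipliers from linear systems. We show that neither is necessary. The method proposed here carries two points of $\mathbb R^n$ and one scalar between iterations, whatever the number of constraints, and uses only first derivatives.

On smooth convex programs with a Karush-Kuhn-Tucker (KKT) pair, it converges for every fixed penalty parameter. The convergence is R-linear under the usual KKT error bound, without uniqueness of solutions or multipliers. Accuracy $\varepsilon$ then costs $O(n)$ storage and $O(\log(1/\varepsilon))$ passes over the constraints, the latter with a problem-dependent constant.

On nonconvex programs, R-linear convergence holds for small fixed penalty parameters if the subproblems are minimized near a solution whose least-norm multiplier satisfies the second-order sufficient condition. No constraint qualification is needed. A globalization by restarts is also analyzed.

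**Key words.** Nonlinear programming, multipliers methods, implicit multipliers, storage, error bounds.

**AMS subject classifications.** 49M37, 90C06, 90C25, 90C30

## 1. Introduction.

The subject of this paper is the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\le 0\ (i\in\mathcal I),\quad x\in X, \tag{1.1}$$

where $X\subset\mathbb R^n$ is a nonempty closed box, such as the nonnegative orthant or $\mathbb R^n$. The number $m=|\mathcal E|+|\mathcal I|$ may be far larger than $n$. Let $K=\{\lambda\in\mathbb R^m:\lambda_i\ge0,\ i\in\mathcal I\}$, and write $z_+$ for the projection of $z$ onto $K$.

An iteration of the classical multipliers method [3, 16] minimizes

$$L(x;\lambda,\mu)=f(x)+\frac\mu2\big\|(\lambda+c(x)/\mu)_+\big\|^2-\frac\mu2\|\lambda\|^2$$

over $X$ and then replaces $\lambda$ by $(\lambda+c(x)/\mu)_+$. Carrying these $m$ numbers is what allows the penalty parameter $\mu>0$ to stay fixed.

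Avelino and Vicente [2] asked which multipliers have to be explicit. For equalities and bounds, they updated the multipliers of the bounds and made the others implicit through a least-squares estimate. They proved local linear convergence under nondegeneracy, strict complementarity and second-order sufficiency. They also identified three drawbacks. Each evaluation of their penalty function requires a linear system, its gradient contains second derivatives, and this gradient is not a gradient of the Lagrangian, which obstructs the globalization of [4]. The exact penalty approaches of [6, 19] dispense with explicit multipliers altogether. In general they also need linear systems and second derivatives, and they assume linear independence or constant rank.

We show that all the multipliers can be implicit without any of these drawbacks. The estimate used is

$$\lambda=\Big(\frac t\mu\,c(y)\Big)_+ , \tag{1.2}$$

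where $y$ is a weighted average of the past iterates and $t$ is the sum of the weights. Each component is recomputed from one constraint value when it is needed. Although $t\to\infty$, the subproblems keep the parameter $\mu$. For data with locally Lipschitz second derivatives we prove the following.

1. If (1.1) is convex and has a KKT pair, the method converges for every fixed $\mu$, with $O(1/k)$ error at the averages (theorem 3.3).
2. If the KKT error bound also holds, the convergence is R-linear. When $X=\mathbb R^n$, the estimates (1.2) converge to the multiplier of least norm (theorem 3.4, the main result).
3. Without convexity, R-linear convergence holds for small fixed $\mu$ under second-order sufficiency at the least-norm multiplier, provided the subproblems are minimized over a small ball around the solution (theorem 4.1).
4. A restarted version with bounded iterates has a limit point that is an approximate KKT point or is stationary for the constraint violation. If it converges to a feasible point satisfying the Mangasarian-Fromovitz condition and second-order sufficiency for every multiplier, then $\mu$ is reduced only finitely often (theorem 4.3).

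The first three statements are counterparts of results of Rockafellar [16], Luque [12], and Fernández and Solodov [7] for methods that store the multipliers.

The closest earlier work is by Malitsky [13]. He observed that, for linear equality constraints, the dual iterates of a primal-dual method are exactly of the form (1.2). The potential in our theorem 3.3 is modeled on his. For inequalities or nonlinear constraints, (1.2) does not reproduce the classical update, and plain averaging loses the linear rate (see section 2). Two new ingredients restore it. One is an error bound for a potential of the unprojected vector $tc(y)/\mu$. The other is an occasional very large weight, related in spirit to extrapolation along the penalty trajectory [8].

Other ways of saving storage give weaker guarantees. Penalty schemes such as [18] have sublinear rates. The nonsmooth method of [5] needs $O(\log^3(1/\varepsilon))$ evaluations, locally, under quadratic growth and an active manifold assumption. Sparse storage helps only when few multipliers are nonzero. Replaying the classical update from all past iterates multiplies both storage and work by the iteration count. We know of no earlier method with $O(n)$ storage and a linear rate under the hypotheses of item 2 or 3. The lower bounds on the storage of frugal splitting methods [14] do not apply, since our iteration is not such a splitting.

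Section 2 presents the method. Sections 3 and 4 treat convex and nonconvex problems, and section 5 lists limitations and open questions. The proofs of the linear rates are collected in the appendix.

## 2. The method without stored multipliers.

Let $\ell(x,\lambda)=f(x)+c(x)^\top\lambda$, and let $N_X$ and $N_K$ denote normal cones. The KKT pairs of (1.1) are the zeros of

$$T(x,\lambda)=\big(\nabla_x\ell(x,\lambda)+N_X(x)\big)\times\big(-c(x)+N_K(\lambda)\big).$$

Norms are Euclidean, and one assumption is in force throughout.

**A.1** The functions $f$ and $c$ have locally Lipschitz second derivatives on $\mathbb R^n$.

The state of the method is $(u_k,y_k,t_k)$, where $u_k$ is a proximal center. We set

$$z_k=\frac{t_k}{\mu}c(y_k),\qquad \lambda_k=(z_k)_+ ,$$

and the subproblem is that of the proximal method of multipliers [16]:

$$\min\ L(x;\lambda_k,\mu)+\frac\mu2\|x-u_k\|^2\quad\text{s.t.}\quad x\in X. \tag{2.1}$$

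For an approximate solution $x_k$ of (2.1), put

$$\hat\lambda_k=(\lambda_k+c(x_k)/\mu)_+,\qquad d_k=\hat\lambda_k-\lambda_k,\qquad r_k=\big(\|x_k-u_k\|^2+\|d_k\|^2\big)^{1/2}.$$

Note that $\nabla_xL(x_k;\lambda_k,\mu)=\nabla_x\ell(x_k,\hat\lambda_k)$. This is the identity that is missing in [2].

**ALGORITHM 2.1.**

Step 0. Choose $\mu>0$, $u_0\in\mathbb R^n$ and $y_0\in X$. Set $t_0=0$.

Step 1. For $k=0,1,2,\dots$

- **1.1** Find $x_k\in X$ and $s_k\in\nabla_xL(x_k;\lambda_k,\mu)+N_X(x_k)$ such that
$$\|s_k+\mu(x_k-u_k)\|\le\mu r_k/2.$$
- **1.2** If $k\ge1$ and $r_k\le\sqrt\mu\,t_k^{-7/4}$, set $a_k=t_k^{3/2}$ (a *long* step). Otherwise set $a_k=1$ (a *unit* step).
- **1.3** Set
$$u_{k+1}=u_k-\frac{s_k}\mu,\qquad t_{k+1}=t_k+a_k,\qquad y_{k+1}=\frac{t_ky_k+a_kx_k}{t_{k+1}}.$$

The relative test in step 1.1 and the update of $u_k$ come from Solodov and Svaiter [17]. A stationary point of (2.1) passes the test with $s_k=\mu(u_k-x_k)$, and then $u_{k+1}=x_k$.

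No vector of length $m$ has to be formed. The value and gradient of $L$, and the number $\|d_k\|^2$, are sums over $i$ of terms that depend only on $c_i(y_k)$, $c_i(x)$ and $\nabla c_i(x)$. We call one such summation a *pass*.

Step 1.1 gives $(s_k,-\mu d_k)\in T(x_k,\hat\lambda_k)$ and

$$\|u_{k+1}-x_k\|\le\tfrac12r_k,\qquad\|s_k\|\le\tfrac32\mu r_k,\qquad\operatorname{dist}\big(0,T(x_k,\hat\lambda_k)\big)\le2\mu r_k. \tag{2.2}$$

Clearly $t_k\ge k$. Let $\beta_k=a_kr_k$ at long steps and $\beta_k=0$ at unit steps. At a long step $\beta_k\le\sqrt\mu\,t_k^{-1/4}$, and $t_k$ at least doubles. Hence

$$\sum_k\beta_k\le\sqrt\mu\sum_{j\ge0}2^{-j/4}<7\sqrt\mu. \tag{2.3}$$

The long steps cannot be omitted. Take $f(x)=-x$, the constraint $(x^2-1)/2\le0$ and $X=\mathbb R$, with exact subproblem solutions and $a_k\equiv1$. Suppose that $x_k-1=O(\theta^k)$ with $\theta<1$, and let $S=\sum_j(x_j-1)$. Then $\mu z_k=S+S^2/(2k)+O(\theta^k)$. On the other hand, stationarity in (2.1) gives $z_k=1+O(\theta^k)$. This forces both $S=\mu$ and $S=0$, a contradiction.

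## 3. Convergence analysis for convex problems.

We begin with two lemmas that do not use convexity. For $z\in\mathbb R^m$ and $\nu\in K$, define

$$W(z,\nu)=\|z_+\|^2-2\nu^\top z+\|\nu\|^2=\|z_+-\nu\|^2+2\nu^\top(z_+-z).$$

**LEMMA 3.1.**

*(i) $W(z,\nu)\ge\|z_+-\nu\|^2$, with equality if $\nu_i=0$ whenever $i\in\mathcal I$ and $z_i<0$.*

*(ii) $W(\cdot,\nu)^{1/2}$ is 1-Lipschitz. It is nondecreasing in $z_i$ if $i\in\mathcal I$ and $\nu_i=0$.*

*(iii) Let $\Lambda\subset K$ be a nonempty polyhedron and $w(z)=\min_{\nu\in\Lambda}W(z,\nu)^{1/2}$. For every $M>0$ there is $H$ such that*

$$w(z)\le M\quad\Longrightarrow\quad w(z)\le H\operatorname{dist}(z_+,\Lambda).$$

*Proof.* Part (i) holds because $z_+-z$ is nonnegative and supported on $\{i\in\mathcal I:z_i<0\}$. The gradient $\nabla_zW=2(z_+-\nu)$ is 2-Lipschitz, so by (i)

$$W(z+e,\nu)\le W(z,\nu)+2(z_+-\nu)^\top e+\|e\|^2\le\big(W(z,\nu)^{1/2}+\|e\|\big)^2.$$

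The monotonicity in (ii) is read from the gradient.

For (iii), consider the face $F=\{\lambda\in K:\lambda_i=0\text{ if }i\in\mathcal I,\ z_i<0\}$, which contains $z_+$. If $F$ meets $\Lambda$, then (i) and Hoffman's bound [10] give

$$w(z)\le\operatorname{dist}(z_+,F\cap\Lambda)\le H_F\operatorname{dist}(z_+,\Lambda).$$

Otherwise the polyhedra $F$ and $\Lambda$ are at a distance $\delta_F>0$, and $w(z)\le(M/\delta_F)\operatorname{dist}(z_+,\Lambda)$. There are finitely many faces. □

For $\bar x\in\mathbb R^n$, $\nu\in K$ and $a\ge1$, define

$$\begin{aligned}
\Delta_k^2&=\|u_k-\bar x\|^2+W(z_k,\nu),\\
\tilde\Delta_k(a)^2&=\|u_{k+1}-\bar x\|^2+W\big(z_k+a\,c(x_k)/\mu,\ \nu\big),\\
G_k&=(\hat\lambda_k-\nu)^\top c(x_k)-s_k^\top(x_k-\bar x).
\end{aligned}$$

We write $\Delta_k(\bar x,\nu)$ when the pair must be displayed.

**LEMMA 3.2.** *At every iteration,*

$$\tilde\Delta_k(1)^2\le\Delta_k^2-\tfrac34r_k^2+\tfrac2\mu G_k, \tag{3.1}$$

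$$\tilde\Delta_k(a_k)^2\le\Delta_k^2-\tfrac34r_k^2+\tfrac{2a_k}\mu G_k+3\beta_k\Delta_k+2\beta_k^2. \tag{3.2}$$

*Proof.* Drop the index $k$, write $u^+=u_{k+1}$, and let $v=c(x)/\mu$. Componentwise $z\le\lambda$ and $v\le d$, with equality on $\mathcal E$. Also $\hat\lambda^\top d=\hat\lambda^\top v$. Therefore

$$\|(z+av)_+\|^2\le\|\lambda+ad\|^2=\|\lambda\|^2+2a\hat\lambda^\top v+\big((a-1)^2-1\big)\|d\|^2.$$

For the primal part,

$$\|u^+-\bar x\|^2=\|u-\bar x\|^2-\tfrac2\mu s^\top(x-\bar x)+\|u^+-x\|^2-\|u-x\|^2.$$

Adding these relations and using (2.2), we obtain

$$\tilde\Delta(a)^2\le\Delta^2-\tfrac34r^2+\tfrac{2a}\mu G+\tfrac{2(a-1)}\mu s^\top(x-\bar x)+(a-1)^2\|d\|^2.$$

With $a=1$ this is (3.1), and also (3.2) at a unit step. At a long step let $b=(a-1)r$, so that $\beta=b+r$. Since $\|x-\bar x\|\le\Delta+r$, the last two terms are at most $3b(\Delta+r)+b^2\le3\beta\Delta+2\beta^2$. □

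For the rest of this section the problem is convex.

**A.2** The functions $f$ and $c_i$, $i\in\mathcal I$, are convex on $\mathbb R^n$, the functions $c_i$, $i\in\mathcal E$, are affine, and (1.1) has a KKT pair.

The KKT pairs then form a product $X^*\times\Lambda$, where $X^*$ is the solution set and $\Lambda$ is a polyhedron. Let $f^*$ be the optimal value.

**THEOREM 3.3.** *Assume A.1 and A.2, and let $\mu>0$ be arbitrary. Take $(\bar x,\nu)\in X^*\times\Lambda$ and set $R=(\|u_0-\bar x\|^2+\|\nu\|^2)^{1/2}+14\sqrt\mu$. Then $\Delta_k\le R$, $\sum_kr_k^2\le\frac43R^2$ and, for $k\ge1$,*

$$\|c(y_k)_+\|\le\frac{2\mu R}{t_k},\qquad|f(y_k)-f^*|\le\frac{2\mu R^2}{t_k}. \tag{3.3}$$

*The sequences $\{x_k\}$, $\{u_k\}$ and $\{y_k\}$ converge to one solution, and all accumulation points of $\{\lambda_k\}$ lie in $\Lambda$.*

*Proof.* Since $\ell(\cdot,\nu)\ge f^*$ on $X$, the quantity

$$V_k=\Delta_k^2+\tfrac{2t_k}\mu\big(\ell(y_k,\nu)-f^*\big)=\|u_k-\bar x\|^2+\|\lambda_k\|^2+\|\nu\|^2+\tfrac{2t_k}\mu\big(f(y_k)-f^*\big)$$

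is at least $\Delta_k^2$. Applying Jensen's inequality to $f$ and $c$ in the second expression gives

$$V_{k+1}\le\tilde\Delta_k(a_k)^2+\tfrac{2t_k}\mu\big(\ell(y_k,\nu)-f^*\big)+\tfrac{2a_k}\mu\big(\ell(x_k,\nu)-f^*\big).$$

By convexity of $\ell(\cdot,\hat\lambda_k)$,

$$G_k+\ell(x_k,\nu)=\ell(x_k,\hat\lambda_k)+s_k^\top(\bar x-x_k)\le\ell(\bar x,\hat\lambda_k)\le f^*. \tag{3.4}$$

In particular $G_k\le0$. From (3.2) and (3.4),

$$V_{k+1}+\tfrac34r_k^2\le\big(V_k^{1/2}+2\beta_k\big)^2. \tag{3.5}$$

Thus $(V_k+\frac34\sum_{j<k}r_j^2)^{1/2}$ grows by at most $2\beta_k$ at iteration $k$, and by (2.3) it never exceeds $R$. Lemma 3.1(i) gives $\|\lambda_k\|\le2R$, which is the first bound in (3.3). The second follows from $V_k\le R^2$ and $f(y_k)-f^*\ge-\|\nu\|\,\|c(y_k)_+\|$.

Since $r_k\to0$, (2.2) shows that every accumulation point of the bounded sequence $(u_k,\lambda_k)$ is a KKT pair. By (3.5) and (2.3), $V_k$ converges for each choice of $\bar x\in X^*$. If $x'$ and $x''$ are accumulation points of $\{u_k\}$, it follows that $\|u_k-x'\|^2-\|u_k-x''\|^2$ converges, which forces $x'=x''$. So $u_k$ converges, and $x_k$ and the averages $y_k$ have the same limit. □

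The linear rate requires the standard error bound.

**A.3** Every KKT pair has a neighborhood on which $\operatorname{dist}\big((x,\lambda),T^{-1}(0)\big)$ is at most a constant times $\operatorname{dist}\big(0,T(x,\lambda)\big)$.

This holds for all linear and convex quadratic programs [15], and near any KKT pair that satisfies the second-order sufficient condition (see section 4). The main result is proved in the appendix.

**THEOREM 3.4.** *Assume A.1–A.3, and let $\mu>0$ and $u_0$ be arbitrary. Then $(x_k,\lambda_k)$ converges R-linearly to a KKT pair $(x^*,\lambda^*)$. The sequence $\{t_k\}$ grows at least geometrically, so the bounds (3.3) also decay linearly. If $X=\mathbb R^n$, then $\lambda^*$ is the element of $\Lambda$ of least norm.*

Because $\mu$ is fixed, the subproblems do not become harder as $t_k$ grows.

**COROLLARY 3.5.** *Assume A.1–A.3. The projected gradient method with a small enough constant step size completes step 1.1 in a number of iterations bounded independently of $k$. Hence a point within $\varepsilon$ of a solution is obtained with $O(n)$ stored numbers and $O(\log(1/\varepsilon))$ passes. The first constant is absolute. The second depends on the problem, $\mu$, $u_0$ and the step size.*

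*Proof.* Let $\psi$ be the objective of (2.1), $\tilde x$ its minimizer, and $D=\|\tilde x-u_k\|$. Since $\tilde x$ is admissible in step 1.1, (3.1) and (3.4) give $D\le2R$. The function $\psi$ is $\mu$-strongly convex. Because $u_k$ and $\lambda_k$ are bounded, $\nabla\psi$ has a Lipschitz constant $\Gamma$, independent of $k$, on the ball of radius $D$ around $\tilde x$.

Start at the projection of $u_k$ onto $X$, with step size $\alpha\le\mu/\Gamma^2$. The iterates satisfy $\|x^j-\tilde x\|\le\rho^jD$, where $\rho=(1-\alpha\mu)^{1/2}$. The vector

$$g^j=\nabla\psi(x^j)-\nabla\psi(x^{j-1})+(x^{j-1}-x^j)/\alpha$$

lies in $\nabla\psi(x^j)+N_X(x^j)$, and $\|g^j\|\le2(\Gamma+1/\alpha)\rho^{j-1}D$. Also $\|x^j-u_k\|\ge(1-\rho^j)D$. Hence $x_k=x^j$ and $s_k=g^j-\mu(x^j-u_k)$ pass the test for some $j$ independent of $k$. Theorem 3.4 completes the proof. □

## 4. Convergence analysis for nonconvex problems.

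Let $x^*$ be a KKT point, and let $\Lambda$ now denote its polyhedron of multipliers. The second-order sufficient condition (SOSC) at $(x^*,\nu)$ requires $h^\top\nabla^2_{xx}\ell(x^*,\nu)h>0$ for all nonzero $h$ in the critical cone at $x^*$. We use two known consequences of SOSC. Neither needs a constraint qualification or strict complementarity.

**F.1** ([9], [11, chapter 1]) Near $(x^*,\nu)$, the sum $\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda)$ is at most a constant times $\operatorname{dist}(0,T(x,\lambda))$.

**F.2** ([7]) There are $\alpha,\mu_0>0$ such that $L(x;\nu,\mu_0)\ge f(x^*)+\alpha\|x-x^*\|^2$ for all $x\in X$ near $x^*$.

To obtain these forms from the references, list the bounds among the constraints. In F.2, the augmented Lagrangian terms of the bounds are nonpositive on $X$ and can be dropped.

As in [2, theorem 3.2], the local result is stated for subproblems restricted to a ball.

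**THEOREM 4.1.** *Assume A.1, and let SOSC hold at $(x^*,\nu^\circ)$, where $\nu^\circ$ is the element of $\Lambda$ of least norm. There are a closed ball $B$ centered at $x^*$ and constants $\bar\mu,C>0$ and $\theta\in(0,1)$ with the following property. Let $0<\mu\le\bar\mu$ and $u_0\in B$, and let each $x_k$ minimize (2.1) over $X\cap B$, with $s_k=\mu(u_k-x_k)$. Then $x_k$ is interior to $B$, and*

$$\|x_k-x^*\|\le C\mu\,\theta^k\qquad(k\ge0).$$

*Moreover, $\lambda_k$ converges R-linearly to an element of $\Lambda$, which is $\nu^\circ$ if $X=\mathbb R^n$.*

To globalize the method, we follow [4] in reducing $\mu$ when a residual misses a decreasing target.

**ALGORITHM 4.2.** Run algorithm 2.1. If $r_k>\mu^{-1/2}e^{-\mu k}$ at some iteration, abandon the run and start a new one with parameter $\mu/2$ and $u_0=x_k$.

Call $x$ an *approximate KKT point* if it is the limit of points $x^j$ for which $\operatorname{dist}(0,T(x^j,\lambda^j))\to0$ with suitable $\lambda^j$. Such a point is feasible. It is a KKT point under the Mangasarian-Fromovitz constraint qualification (MFCQ) and under weaker conditions [1].

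**THEOREM 4.3.** *Assume A.1. Suppose that step 1.1 can always be completed and that the iterates $x_k$ of algorithm 4.2 stay in a bounded set, as happens when $X$ is bounded.*

*(a) If the number of runs is finite, every accumulation point is an approximate KKT point. Otherwise, every accumulation point of the first iterates of the runs is stationary for $\|c(\cdot)_+\|^2$ on $X$, and it is an approximate KKT point if it is feasible.*

*(b) Suppose that the whole sequence of iterates converges to a feasible point $x^*$ where MFCQ holds and SOSC holds for every multiplier. Then the number of runs is finite and the convergence is R-linear.*

*Proof.* In a run that never ends, $r_k\to0$ and (2.2) applies. If there are infinitely many runs, then $\mu\to0$. In each run $\lambda_0=0$, so

$$\mu s_0\in\mu\nabla f(x_0)+\nabla c(x_0)\,c(x_0)_++N_X(x_0),\qquad\mu r_0\le\mu\|x_0-u_0\|+\|c(x_0)_+\|.$$

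By (2.2), $\mu s_0\to0$, which gives stationarity for the violation. Along a subsequence with a feasible limit, $\mu r_0\to0$ and (2.2) applies again. Part (b) is proved in the appendix. □

## 5. Conclusions and future research.

Under the hypotheses above, linear convergence with a fixed penalty parameter needs neither stored multipliers nor linear algebra to recover them. One averaged primal point and its total weight carry enough dual information. Theorem 4.3 concerns the new method, and says nothing about the globalization of the specific method of [2].

The saving has a price. Each pass evaluates the constraints at two points. Each long step temporarily perturbs the multiplier estimate, so the rate obtained is R-linear, and we do not obtain the contraction factor $O(\mu)$ of [2, 3]. The rate constants may depend on $m$ through lemma 3.1(iii). The analysis assumes exact arithmetic, and (1.2) amplifies rounding errors in $c(y_k)$ by $t_k/\mu$. No numerical tests are reported.

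Polyhedrality of $K$ is essential to our proof of lemma 3.1(iii). Whether a linear rate with $O(n)$ stored numbers is possible for semidefinite constraints is left open.

## Appendix.

We prove theorems 3.4, 4.1 and 4.3(b) together. In the *convex case*, $X^*$, $\Lambda$ and $f^*$ are as in section 3. In the *nonconvex case*, $X^*=\{x^*\}$, $\Lambda$ is the multiplier set of $x^*$, and $f^*=f(x^*)$. Let $\delta(x)=\operatorname{dist}(x,X^*)$ and, for $k\ge1$,

$$E_k=\min_{X^*\times\Lambda}\Delta_k=\big(\delta(u_k)^2+w(z_k)^2\big)^{1/2},\qquad p_k=\frac{t_k\,\delta(y_k)}\mu,\qquad\omega_k=\frac1{t_k}-\frac1{t_{k+1}}.$$

The letter $C$ denotes constants whose value may change from line to line.

**A. The error caused by averaging.** Let $\gamma=t_ka_k/t_{k+1}$. We claim that, if $x_k$ and $y_k$ lie in a fixed ball, then for all $(\bar x,\nu)\in X^*\times\Lambda$,

$$\Delta_{k+1}\le\tilde\Delta_k(a_k)+\frac{C\gamma}\mu\big(\delta(x_k)^2+\delta(y_k)^2\big). \tag{5.1}$$

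Put $e=t_kc(y_k)+a_kc(x_k)-t_{k+1}c(y_{k+1})$, so that $z_{k+1}=z_k+a_kc(x_k)/\mu-e/\mu$. By lemma 3.1(ii), components with $i\in\mathcal I$, $\nu_i=0$ and $e_i\ge0$ do not increase $W$. For the others it suffices to show that $|e_i|\le C\gamma(\delta(x_k)^2+\delta(y_k)^2)$.

In the nonconvex case this follows from Taylor's theorem, which gives $\|e\|\le C\gamma\|x_k-y_k\|^2$.

In the convex case, $e_i=0$ for $i\in\mathcal E$. For $i\in\mathcal I$, the gradient inequalities at $x_k$ and $y_k$ give

$$0\le e_i\le\gamma\,\big(\nabla c_i(x_k)-\nabla c_i(y_k)\big)^\top(x_k-y_k).$$

Suppose that $\nu_i>0$. Then $c_i$ vanishes on the convex set $X^*$, so $\nabla c_i(y')^\top(x'-y')=0$ for $x',y'\in X^*$. Hence $x'$, like $y'$, minimizes the convex function $c_i-\nabla c_i(y')^\top(\cdot)$ on $\mathbb R^n$. It follows that $\nabla c_i$ has a constant value $g$ on $X^*$.

Now let $x'$ and $y'$ be the projections of $x_k$ and $y_k$ onto $X^*$, and let $h=x'-y'$. Constancy of the gradient gives $\nabla^2c_i(y')h=0$. By A.1,

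$$|(\nabla c_i(y_k)-g)^\top h|\le C\delta(y_k)^2,\qquad\|\nabla c_i(y_k)-g\|\le C\delta(y_k).$$

The same bounds hold at $x_k$. Since $\|x_k-y_k-h\|\le\delta(x_k)+\delta(y_k)$, the required bound on $e_i$ follows.

**B. Three recursions.** Fix $M,\kappa>0$ and a ball. Consider an iteration $k\ge1$ at which $x_k$ and $y_k$ lie in the ball, $E_k\le M$, $\mu\le M$, and

$$\delta(x_k)+\operatorname{dist}(\hat\lambda_k,\Lambda)\le\kappa\mu r_k. \tag{5.2}$$

Call a pair $(\bar x,\nu)\in X^*\times\Lambda$ *good* at this iteration if $G_k\le\mu r_k^2/8$.

Since $\gamma\le a_k$ and $\gamma/t_k^2=\omega_k$, the last term of (5.1) is at most

$$\eta_k=C_0\,\mu\,(a_kr_k^2+p_k^2\omega_k)$$

for a constant $C_0$. For a good pair, lemma 3.2 gives

$$\tilde\Delta_k(1)^2\le\Delta_k^2-\tfrac12r_k^2,\qquad\Delta_{k+1}\le\Delta_k+2\beta_k+\eta_k. \tag{5.3}$$

At a long step we used $a_kr_k^2\le\beta_k^2$.

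Assume that the pair attaining $E_k$ is good. Then (5.3) gives $r_k\le2E_k$. Lemma 3.1(iii) and (5.2) give $E_k\le A_0r_k$, where $A_0=(1+H)(1+\kappa M)$. Assume finally that

$$C_0\,\mu r_k\le1/(8A_0). \tag{5.4}$$

At a unit step, $(E_k^2-r_k^2/2)^{1/2}\le E_k-r_k/(4A_0)$, and therefore

$$E_{k+1}\le E_k-\frac{r_k}{8A_0}+C_0\mu p_k^2\omega_k.$$

At a long step we use (5.3) and $E_k\le A_0\beta_k$. Convexity of $\delta$ and (5.2) control $p_{k+1}$. Altogether, with $q=1-1/(8A_0^2)$ and some $A\ge\max\{1,M\}$,

$$r_k/2\le E_k\le A\min\{1,r_k\}, \tag{5.5a}$$

$$p_{k+1}\le p_k+Aa_kr_k, \tag{5.5b}$$

$$E_{k+1}\le qE_k+A\beta_k+A\mu p_k^2\omega_k. \tag{5.5c}$$

The constants $A$ and $q$ depend only on the problem, the ball, $M$ and $\kappa$.

**C. The average stays within $O(\mu/t_k)$ of the solutions.** Suppose that (5.5) holds for $k_0\le k\le N$, where $1\le k_0\le N\le\infty$. Sum (5.5c) from $k_0$ to $j$, using (2.3) and $\sum_{k\ge k_0}\omega_k\le1/t_{k_0}$. This bounds $\sum_{k=k_0}^jE_k$. Since $a_kr_k\le2E_k+\beta_k$, (5.5b) then gives

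$$p_{j+1}\le p_{k_0}+C_1+\frac{C_1\mu}{t_{k_0}}\max_{k_0\le k\le j}p_k^2,$$

where $C_1\ge1$ depends only on $A$ and $q$. Let $P=2(p_{k_0}+C_1)$, and assume that

$$\mu(1+p_{k_0})\le t_{k_0}/(4C_1^2). \tag{5.6}$$

Then $C_1\mu P/t_{k_0}\le1/2$, and induction yields $p_k\le P$ for $k_0\le k\le N+1$.

**D. Counting the iterations.** Under the hypotheses of step C, we show that

$$E_k\le C\theta^k\qquad(k_0\le k\le N), \tag{5.7}$$

where $C$ and $\theta<1$ depend only on $A$, $q$, $k_0$ and an upper bound for $P$.

At a unit step the test in step 1.2 has failed, so $\sqrt\mu\,t_k^{-7/4}<r_k\le2E_k$. As $\omega_k\le t_k^{-2}$ and $\mu\le A$, the last term of (5.5c) is at most $2A^{3/2}P^2t_k^{-1/4}E_k$. Let $\bar q=(1+q)/2$. Since $t_k\ge k$, there is an index $k'\ge k_0$, depending only on the listed quantities, such that

$$E_{k+1}\le\bar qE_k\quad\text{at unit steps }k\ge k'.$$

At a long step, $E_k\le A\beta_k$, $\omega_k\le1/t_k$ and $t_{k+1}\le2t_k^{3/2}$. Hence

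$$E_{k+1}\le C\sqrt\mu\,t_k^{-1/4}\le C\sqrt\mu\,t_{k+1}^{-1/6}.$$

Let $k_1<k_2<\cdots$ be the long steps in $[k',N]$, and put $\tau_i=t_{k_i+1}$. Then $\tau_i\ge2$ and $\tau_{i+1}\ge\tau_i^{3/2}$. If the steps $k_i+1,\dots,k_i+1+j$ are all unit steps, then

$$\sqrt\mu\,(\tau_i+j)^{-7/4}<2E_{k_i+1+j}\le C\sqrt\mu\,\bar q^{\,j},$$

so $j\le C\log\tau_i$. If $k_i$ is the last long step before $k$, we conclude that

$$k-k_1\le C\sum_{l\le i}\log\tau_l\le3C\log\tau_i.$$

Thus $\tau_i$, and with it $t_k\ge\tau_i$, grows geometrically in $k-k_1$. Moreover, for some $\theta\in[\bar q^{1/2},1)$,

$$E_k\le C\sqrt\mu\,\tau_i^{-1/6}\le C\sqrt\mu\,\theta^{k-k_1}.$$

From $k'$ up to the first long step, $E_k\le A\bar q^{\,k-k'}$. If the $j\ge1$ steps starting at $k'$ are unit steps, the last failed test gives

$$\sqrt\mu<2A\bar q^{\,j-1}(t_{k'}+j)^{7/4}\le C\theta^{j},$$

because $t_{k'}$ is bounded in terms of $k'$. Taking $j=k_1-k'$, or using $\mu\le A$ if $k_1=k'$, proves (5.7). When $N=\infty$, the same inequality shows that $k_1$ exists, so $t_k$ grows at least geometrically.

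**E. The limit, and the proof of theorem 3.4.** Suppose that steps B–D apply with $N=\infty$, and that the pair attaining $E_k$ remains good at all later iterations. The numbers $E_k$, $r_k$ and $1/t_k$ decay geometrically, and hence so do $\beta_k$ and $\eta_k$. Apply (5.3) to the pair attaining $E_k$ and use lemma 3.1(i). For $j\ge k$,

$$\|(u_j,\lambda_j)-(u_k,\lambda_k)\|\le2E_k+\sum_{l\ge k}(2\beta_l+\eta_l).$$

So $(u_k,\lambda_k)$, and with it $(x_k,\lambda_k)$, converges R-linearly to some $(x^*,\lambda^*)\in X^*\times\Lambda$.

Let $X=\mathbb R^n$ and $\nu\in\Lambda$. On $X^*$ the function $\ell(\cdot,\nu)$ equals $f^*$ and has zero gradient, so $\ell(y_k,\nu)-f^*=O(\delta(y_k)^2)$. Therefore

$$(\nu-\lambda^*)^\top z_k=\frac{t_k}\mu\big(\ell(y_k,\nu)-\ell(y_k,\lambda^*)\big)=O(p_k^2/t_k)\to0.$$

Now $\nu^\top z_k\le\nu^\top\lambda_k$, while $\lambda^{*\top}z_k=\lambda^{*\top}\lambda_k$ for large $k$. In the limit, $\|\lambda^*\|^2\le\nu^\top\lambda^*$ for all $\nu\in\Lambda$. Hence $\lambda^*$ has least norm.

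It remains to check the hypotheses in the convex case. All pairs are good by (3.4). By theorem 3.3, the iterates are bounded, $E_k\le R$ and $r_k\to0$. Cover the compact set of accumulation points of $(x_k,\hat\lambda_k)$ by finitely many neighborhoods from A.3. Then (2.2) gives (5.2) for large $k$, and (5.4) also holds for large $k$. Finally,

$$\mu(1+p_k)/t_k=\mu/t_k+\delta(y_k)\to0,$$

so (5.6) holds for large $k_0$. Theorem 3.4 follows. □

**F. A uniform estimate in the nonconvex case.** Fix $\nu^\circ\in\Lambda$ and $M,\kappa>0$, and write $\bar\Delta_k=\Delta_k(x^*,\nu^\circ)$. Consider a run such that

$$\bar\Delta_1\le M/2,\qquad p_1\le\kappa, \tag{5.8}$$

and such that, for $1\le k\le N$,

$$\bar\Delta_k\le M\quad\Longrightarrow\quad\|x_k-x^*\|\le1,\ \ \|\hat\lambda_k\|\le\kappa,\ \text{ and (5.2) holds.} \tag{5.9}$$

We claim that, for small $\mu$, $\bar\Delta_k\le M$ and $r_k\le C\theta^k$ for $1\le k\le N$. The threshold for $\mu$ and the constants $C$ and $\theta$ are independent of $N$ and of the run.

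Suppose that $\bar\Delta_k\le M$ for $1\le k\le j$. Since $\|x_0-x^*\|=\mu p_1\le1$, the points $x_k$ and $y_k$ lie in the unit ball around $x^*$. The multiplier attaining $E_k$ is within $E_k+\bar\Delta_k\le2M$ of $\nu^\circ$. For any $\nu\in\Lambda$ within $2M$ of $\nu^\circ$, write

$$G_k=\big[\ell(x_k,\hat\lambda_k)+s_k^\top(x^*-x_k)-f^*\big]+\big[f^*-\ell(x_k,\nu)\big].$$

By Taylor's theorem each bracket is at most $C\|x_k-x^*\|^2$. For the first we use $\ell(x^*,\hat\lambda_k)\le f^*$, and for the second $\nabla_x\ell(x^*,\nu)^\top(x_k-x^*)\ge0$. By (5.2), $G_k\le C\kappa^2\mu^2r_k^2$. So all these pairs are good when $\mu$ is small.

Consequently $r_k\le2M$, and (5.4) and (5.6) hold for small $\mu$ with $k_0=1$. Steps B–D give $p_k\le P$ and $r_k\le C\theta^k$ for $k\le j$, and thus $\sum_{k=1}^j\eta_k\le C\mu$. By (5.3) and (2.3),

$$\bar\Delta_{j+1}\le M/2+14\sqrt\mu+C\mu\le M.$$

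This completes the induction. If $N=\infty$, the first two paragraphs of step E also apply.

**G. Proof of theorem 4.1.** Choose the radius $\epsilon\le1$ of $B$ so that F.2 holds on $X\cap B$ for $\nu^\circ$. For $\lambda\in K$,

$$L(x;\lambda,\mu)=f(x)+\min\Big\{\lambda^\top v+\frac{\|v\|^2}{2\mu}:\ v_{\mathcal E}=c_{\mathcal E}(x),\ v_{\mathcal I}\ge c_{\mathcal I}(x)\Big\}.$$

At $(x_k,\lambda_k)$ the minimum is attained by $v=\mu d_k$. Using this $v$ to bound $L(x_k;\nu^\circ,\mu_0)$ from above, we deduce from F.2 that

$$\frac\alpha\mu\|x_k-x^*\|^2+(\lambda_k-\nu^\circ)^\top d_k+\frac12\Big(1-\frac\mu{\mu_0}\Big)\|d_k\|^2\le\frac{L(x_k;\lambda_k,\mu)-f^*}\mu. \tag{5.10}$$

Comparison with $x^*$ in (2.1) bounds the right-hand side by $\frac12\|u_k-x^*\|^2\le\frac12\bar\Delta_k^2$. For $\mu\le\mu_0/2$ this yields

$$\|d_k\|\le5\bar\Delta_k,\qquad\|\hat\lambda_k-\nu^\circ\|\le6\bar\Delta_k,\qquad\|x_k-x^*\|^2\le\frac{3\mu}{2\alpha}\bar\Delta_k^2. \tag{5.11}$$

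Choose $M<\epsilon$ so that F.1 holds for $\|x-x^*\|\le M$ and $\|\lambda-\nu^\circ\|\le6M$. If $\mu$ is small and $\bar\Delta_k\le M$, then $x_k$ is interior to $B$ and so is admissible in step 1.1. By F.1 and (2.2), (5.9) holds for a suitable $\kappa$.

We turn to (5.8). The limits below are taken as $\mu\to0$ and are uniform in $u_0\in B$. Since $\bar\Delta_0$ is bounded, (5.11) shows that $x_0\to x^*$ and that $d_0=\hat\lambda_0$ is bounded. Let $J$ be the Jacobian at $x^*$ of the equality and active inequality constraints. Duality for the quadratic program $\min_{\nu\in\Lambda}\frac12\|\nu\|^2$ provides a vector $\zeta$, tangent to $X$ at $x^*$, such that

$$\nabla f(x^*)^\top\zeta+\tfrac12\|(J\zeta)_+\|^2=-\tfrac12\|\nu^\circ\|^2.$$

Compare $x_0$ with $x^*+\mu\zeta$ in (2.1). For $k=0$, the right-hand side of (5.10) is then at most $-\frac12\|\nu^\circ\|^2+o(1)$. Since $\lambda_0=0$, it follows that $\lambda_1=\hat\lambda_0\to\nu^\circ$.

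By the equality case of lemma 3.1(i), and since $u_1=x_0$, we obtain $\bar\Delta_1\to0$. Moreover, F.1 applies at $(x_0,\hat\lambda_0)$, so $p_1=\|x_0-x^*\|/\mu\le Cr_0$ is bounded. Thus (5.8) holds after enlarging $\kappa$. Step F and (5.2) give the theorem. □

**H. Proof of theorem 4.3(b).** We first record an observation. Suppose that $x^j\to x^*$ and $\operatorname{dist}(0,T(x^j,\lambda^j))\to0$. By MFCQ, $\{\lambda^j\}$ is bounded, and its accumulation points lie in $\Lambda$. By compactness, the inequality in F.1 eventually holds along the sequence with a single constant.

Assume that there are infinitely many runs, so that $\mu\to0$. In late runs all $x_k$, and all $y_k$ with $k\ge1$, are near $x^*$. The components of $d_k$ for inactive constraints therefore vanish, and the others satisfy $\mu|d_{k,i}|\le|c_i(x_k)|\to0$. Also $\mu\|x_k-u_k\|\to0$, because $u_0$ is an earlier iterate and, for $k\ge1$,

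$$\|u_k-x_{k-1}\|\le r_{k-1}/2\le\mu^{-1/2}/2.$$

Hence $\mu r_k\to0$. By (2.2) and the observation, $\hat\lambda_k$ is bounded and (5.2) holds at all iterations of all late runs.

It follows that $r_0$, $p_1$ and $\|u_1-x^*\|$ are bounded. So is $W(z_1,\nu^\circ)$, since $\lambda_1=\hat\lambda_0$ and $|\nu^{\circ\top}z_1|\le Cp_1$. Thus (5.8) and (5.9) hold with fixed $M$ and $\kappa$. Step F gives $r_k\le C\theta^k$ up to and including the iteration at which the run is abandoned. For small $\mu$, however, $C\theta^k\le\mu^{-1/2}e^{-\mu k}$ for all $k$, a contradiction.

So there is a last run, and in it $r_k\le\mu^{-1/2}e^{-\mu k}$. The observation and (2.2) give $\|x_k-x^*\|\le Ce^{-\mu k}$. □

## REFERENCES

[1] R. Andreani, G. Haeser, and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

[2] C. P. Avelino and L. N. Vicente, *Updating multipliers corresponding to inequality constraints in an augmented Lagrangian multipliers method*, preprint, Departamento de Matemática, Universidade de Coimbra.

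[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.

[5] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.

[6] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, *Implementing a smooth exact penalty function for general constrained nonlinear optimization*, arXiv:1912.02093.

[7] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

[8] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

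[9] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Programming, 85 (1999), pp. 181–192.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[12] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[13] Y. Malitsky, *The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems*, arXiv:1706.02602.

[14] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, arXiv:2108.02897.

[15] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

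[16] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[17] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[18] Q. Tran-Dinh, *Proximal alternating penalty algorithms for nonsmooth constrained convex optimization*, Comput. Optim. Appl., 72 (2019), pp. 1–43.

[19] N. Xiao, T. Tang, S. Wang, and K.-C. Toh, *An exact penalty approach for equality constrained optimization over a convex set*, arXiv:2505.02495.
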